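# OPTIMAL QUERY AND ROUND COMPLEXITY OF DECENTRALIZED ZEROTH-ORDER BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tuning a model that several organizations train together is a bilevel problem: $p$ hyperparameters are judged by the $q$-parameter model they produce. When the organizations can only evaluate losses and talk to their neighbors, the relevant costs are function values and communication rounds. The recent DZBO method reaches expected squared hypergradient norm $\epsilon$ with $\mathcal O(\epsilon^{-3})$ of each, for fixed dimensions and network. Under weaker assumptions, we give a single-loop method that uses $\mathcal O(p\epsilon^{-2}+q\epsilon^{-3/2})$ function values in total, divided evenly among up to $p/\epsilon$ agents, and $\mathcal O(D\epsilon^{-1})$ rounds on a graph of diameter $D$. For $q\gg p$, this also improves the centralized bound $\mathcal O((p+q)\epsilon^{-2})$. In high dimension, we prove matching lower bounds for both resources against randomized algorithms. The round bound is tight on every connected graph once $\epsilon$ is small. We also remove DZBO's uniform bound on lower-level noise and heterogeneity, and determine what removing each part costs.

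## 1 INTRODUCTION

In bilevel optimization, a decision is evaluated through the solution of a second optimization problem. Suppose that several laboratories fit one model to their private data and choose a few regularization weights by validation. Their software may return only loss values, and there may be no server. They must then learn how the common model reacts to the weights from function values and neighbor messages. Typically the model dimension $q$ far exceeds the number $p$ of weights.

Anonymous (2026) formulated this problem and proposed DZBO. Their main result (Theorem 5.5 and Corollary 5.6 there) gives $\mathcal O(\epsilon^{-3})$ queries per agent and $\mathcal O(\epsilon^{-3})$ rounds, with constants that depend on the dimensions and the graph. It requires a uniform bound on the local stochastic gradients at the lower-level solution, which they list as a limitation.

Three obstacles stand between this guarantee and an optimal one. First, upper-level samples are Lipschitz in mean square but have no smoothness bound, so recursive variance reduction does not apply to them. Second, the hypergradient involves a $q$-dimensional linear system whose right-hand side comes from these samples. Solving it to squared error $\epsilon$ at each of $\epsilon^{-1}$ steps costs order $q\epsilon^{-2}$ queries. Third, random finite differences turn heterogeneity into noise, because local gradients that cancel in the average still contribute variance.

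We therefore ask: *How many function values and communication rounds does decentralized zeroth-order bilevel optimization require, and can one method attain both limits?*

### 1.1 Main Contributions

Let $n$ be the number of agents. Let $\sigma,\zeta\in[0,\infty]$ bound the noise and the heterogeneity of the lower-level gradients at the lower-level solution. Define

$$\tau:=\min\Big\{\epsilon^{-1/2},\ \sigma+\min\{\zeta,\sqrt{n\epsilon}\}\Big\},\qquad \mathcal N:=\frac{p}{\epsilon^{2}}+\frac{q\,\tau}{\epsilon^{3/2}}+\frac q\epsilon. \tag{1}$$

- **A faster method under weaker assumptions.** Our method uses $\mathcal O(\mathcal N/n+\epsilon^{-1})$ queries per agent and $\mathcal O(D/\epsilon)$ rounds, with constants independent of the dimensions and the network. Under DZBO's assumptions, $\mathcal N=\mathcal O(p\epsilon^{-2}+q\epsilon^{-3/2})$. Local lower-level objectives need not be convex.
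- **Matching lower bounds.** When $p$ is large and $\tau\ge\epsilon^{1/4}$, every randomized method needs $\Omega(\mathcal N)$ queries in total. The condition on $\tau$ holds for any fixed $\sigma>0$ and small $\epsilon$. When $p$ is large and $\epsilon\le1/n$, methods with polynomially many queries need $D/\epsilon$ rounds on every connected graph.
- **The cost of noise and heterogeneity.** With $\sigma=\Theta(1)$, unbounded heterogeneity is free for $n\le1/\epsilon$. For larger $n$ it raises the $q$-term to $q\min\{\sqrt n\,\epsilon^{-1},\epsilon^{-2}\}$. Unbounded noise raises the complexity to $\Theta((p+q)\epsilon^{-2})$. Neither changes the number of rounds.

## 2 RELATED WORK

**Zeroth-order bilevel optimization.** ZDSBA (Aghasi & Ghadimi, 2025) uses only function values at both levels. Opt-ZMDSBA (Aghasi et al., 2025) and HF-ZOBA (Rando & Vaiter, 2026) reach $\mathcal O((p+q)\epsilon^{-2})$ queries. These methods are centralized and assume smooth samples. We do not assume smooth upper-level samples, and we separate the roles of the two dimensions.

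**Decentralized and single-loop methods.** Simultaneous updates of the upper, lower and auxiliary variables come from SOBA (Dagréou et al., 2022). D-SOBA (Kong et al., 2024) and SLDBO (Dong et al., 2023) are decentralized versions that use derivatives; the latter needs no heterogeneity bound. Our lower-level estimator is the recursive momentum of Cutkosky & Orabona (2019). Finite differences along the auxiliary vector appear in HF-ZOBA and in DZBO's direct mode. Symmetric differences and Poincaré inequalities are used to control zeroth-order variance by Shamir (2017) and Akhavan et al. (2022), respectively.

**Lower bounds.** Hidden chains and smooth progress indicators are due to Carmon et al. (2020) and Arjevani et al. (2023). Xia & Yuan (2026) prove the single-level zeroth-order bound $\Omega(p\epsilon^{-2})$ by hiding each link of a chain behind an estimation problem. That term of our bound is theirs, and we use their gate mechanism and simulation argument. For the $q$-term we place thin gates on long links and move the estimation problem to the lower level. Fazla et al. (2026) study the cost of unbounded variance for single-level gradient methods. Splitting a chain between distant agents follows Scaman et al. (2017) and Lu & De Sa (2021).

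Table 1: Cost of reaching $\mathbb E\|\nabla\Phi\|^2\le\epsilon$ with constant noise and heterogeneity levels. DZBO's bounds hide dimension and network factors.

| Method | Queries per agent | Rounds |
|---|---|---|
| ZDSBA | $\widetilde{\mathcal O}((p+q)^4\epsilon^{-3})$ | centralized |
| Opt-ZMDSBA, HF-ZOBA | $\mathcal O((p+q)\epsilon^{-2})$ | centralized |
| DZBO | $\mathcal O(\epsilon^{-3})$ | $\mathcal O(\epsilon^{-3})$ |
| **Algorithm 1** ($n\le p/\epsilon$) | $\mathcal O((p\epsilon^{-2}+q\epsilon^{-3/2})/n)$ | $\mathcal O(D\epsilon^{-1})$ |
| **Lower bounds** (Section 5.3) | $\Omega((p\epsilon^{-2}+q\epsilon^{-3/2})/n)$ | $\Omega(D\epsilon^{-1})$ |

## 3 PROBLEM FORMULATION AND PRELIMINARIES

**Bilevel objective.** Write $z=(x,y)\in\mathbb R^p\times\mathbb R^q$. Agent $i$ has objectives $f_i=\mathbb E F_i(\cdot;\phi)$ and $g_i=\mathbb E G_i(\cdot;\xi)$. Let $f$ and $g$ be their averages over the agents. The goal is to minimize $\Phi(x):=f(x,y^*(x))$, where $y^*(x):=\arg\min_y g(x,y)$. Put

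$$H:=\nabla^2_{yy}g,\qquad J:=\nabla^2_{xy}g\in\mathbb R^{p\times q},\qquad v^*:=H^{-1}\nabla_yf,\qquad \mathcal T:=\nabla_xf-Jv^*,$$

so that $\nabla\Phi(x)=\mathcal T(x,y^*(x))$. For $0<\epsilon\le1$ we use DZBO's criterion,

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla\Phi(\bar x_k)\|^2\le\epsilon, \tag{2}$$

where $\bar x_k$ is the average of the agents' iterates.

**Zeroth-order information.** A query returns one value of $F_i$ or $G_i$. Samples are independent, and one sample may be evaluated at several points. Our method, like DZBO, uses at most four points per sample. For a random function $\mathcal A$ on $\mathbb R^d$ and an independent standard Gaussian vector $u$, define

$$\mathsf D[\mathcal A]:=\frac{\mathcal A(\mu u)-\mathcal A(-\mu u)}{2\mu}\,u .$$

Let $\mathsf D_b[\mathcal A]$ be the mean of $b$ independent copies, each with a new sample and direction.

**Network and standing assumptions.** Unmarked matrix norms are spectral. Fix $0<\lambda\le1\le L$.

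**Assumption 3.1** (Network). The graph is undirected and connected, with diameter $D$. It supports a doubly stochastic matrix $W$ with $\rho:=\|W-n^{-1}\mathbf 1\mathbf 1^\top\|<1$.

**Assumption 3.2** (Aggregate geometry). We have $f\in C^1$, $g\in C^2$, $\lambda I\preceq H\preceq LI$, $\|J\|\le L$ and $\|\nabla f\|\le L$. The maps $\nabla f$, $H$ and $J$ are $L$-Lipschitz.

**Assumption 3.3** (Sample moments). Almost surely $F_i\in C^1$ and $G_i\in C^2$. At every point, the second moments of $\nabla F_i$, $\nabla^2_{yy}G_i$ and $\nabla^2_{xy}G_i$, averaged over $i$, are at most $L^2$.

Define

$$s(z)^2:=\frac1n\sum_i\mathbb E\|\nabla_yG_i(z)\|^2,\qquad s_0(z)^2:=\frac1n\sum_i\mathbb E\|\nabla_yG_i(z)-\nabla_yg_i(z)\|^2 .$$

**Assumption 3.4** (Initialization). The agents share $z_0=(x_0,y_0)$. Each of $\Phi(x_0)-\inf\Phi$, $\|y_0-y^*(x_0)\|$ and $s(x_0,y^*(x_0))$ is at most $L$.

**Assumption 3.5** (Noise and heterogeneity levels). For all $x$, $s_0(x,y^*(x))\le\sigma$ and $n^{-1}\sum_i\|\nabla_yg_i(x,y^*(x))\|^2\le\zeta^2$. Infinite values of $\sigma$ and $\zeta$ are allowed.

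DZBO's assumptions imply these for a suitable $L$, with $\sigma$ and $\zeta$ at most its constant $M_{g,*}$.

## 4 A SINGLE-LOOP DECENTRALIZED ZEROTH-ORDER METHOD

The agents keep identical copies of $z_k$, of an estimate $v_k$ of $v^*(z_k)$, and of an estimate $m_k$ of $\nabla_yg(z_k)$. Given a horizon $K$ and a constant $\Lambda\ge1$, set

$$S:=\min\big\{K,\ 1+\sigma\sqrt K+\min\{\zeta\sqrt K,\sqrt n\}\big\},\qquad \beta:=\frac1S,\qquad b:=\Big\lceil\frac{\Lambda(pK+qS)}n\Big\rceil, \tag{3}$$

together with $\gamma:=1/(2L)$, $\iota:=\Lambda^{-1}K^{-3/2}$ and $\mu:=\iota/\sqrt{p+q}$.

### 4.1 Zeroth-Order Tracking

Agent $i$ computes $(h_{i,k},r_{i,k}):=\mathsf D_b[\mathcal L_{i,k}]\in\mathbb R^p\times\mathbb R^q$, where

$$\mathcal L_{i,k}(z'):=F_i(z_k+z';\phi)-\frac{G_i(z_k+z'+(0,\mu v_k);\xi)-G_i(z_k+z';\xi)}{\mu}. \tag{4}$$

The network averages of the two blocks estimate $\nabla_xf-Jv_k$ and $\nabla_yf-Hv_k$.

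For the lower level, let $\mathcal G_{i,k}(y'):=G_i(x_k,y_k+y';\xi)$. Set $d_{i,0}:=\mathsf D_b[\mathcal G_{i,0}]$ and

$$d_{i,k}:=(1-\beta)\,\mathsf D_b[\mathcal G_{i,k}-\mathcal G_{i,k-1}]+\beta\,\mathsf D_b[\mathcal G_{i,k}]\qquad(k\ge1). \tag{5}$$

The two functions in the difference use the same fresh sample.

If $S<K$ and $\sqrt n<\zeta\sqrt K$, the method runs in *shared mode*: all agents use the same $b$ directions in the last term of (5), drawn afresh at each iteration from a common seed. Their local gradients then cancel before contributing variance. All other directions are independent.

### 4.2 Outer Updates and the Complete Algorithm

**Algorithm 1** Single-loop decentralized zeroth-order bilevel optimization

> **Input:** $z_0$, $K$, stepsize $\alpha$ and the parameters above. Set $v_0=0$ and $m_{-1}=0$.
>
> **For** $k=0,\dots,K-1$, each agent does the following.
> 1. Compute $(h_{i,k},r_{i,k},d_{i,k})$ from (4) and (5).
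> 2. Obtain the network average $(h_k,r_k,d_k)$.
> 3. Set $m_k=(1-\beta)m_{k-1}+d_k$, $\ x_{k+1}=x_k-\alpha h_k$ and $y_{k+1}=y_k-\gamma m_k$.
> 4. Set $\tilde v_k=v_k+\gamma r_k$. If $\|\tilde v_k\|\le2L/\lambda$, set $v_{k+1}=\tilde v_k$. Otherwise set $v_{k+1}=v_k$.
>
> **Output:** a uniformly random one of $x_0,\dots,x_{K-1}$.

Step 2 takes at most $2D$ rounds: partial sums travel up a fixed breadth-first spanning tree and the total travels back. Each message has $p+2q$ entries. Corollary 5.4 also gives an implementation by gossip alone. Step 4 rejects a large update instead of projecting it, because projection need not contract the seminorm used in our analysis.

## 5 CONVERGENCE ANALYSIS

Assumptions 3.1–3.5 hold throughout. In the upper bounds, $C$, $\Lambda_0$ and the constants in $\mathcal O(\cdot)$ depend only on $\lambda$ and $L$. Appendix A proves the upper bounds and Appendix B the lower bounds.

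### 5.1 Approximation Error Bounds

With sums over $0\le k<K$, define

$$\mathcal X:=\sum_k\mathbb E\|x_{k+1}-x_k\|^2,\qquad \mathcal Y:=\sum_k\mathbb E\|y_k-y^*(x_k)\|^2,\qquad \mathcal Z:=\sum_k\mathbb E\|z_{k+1}-z_k\|^2 .$$

**Theorem 5.1** (Lower-level tracking). *For all $\Lambda\ge\Lambda_0$ and $\alpha>0$, we have $\mathcal Y+\mathcal Z\le C(1+\mathcal X)$.*

**Theorem 5.2** (Sensitivity tracking). *For all $\Lambda\ge\Lambda_0$ and $\alpha>0$,*

$$\sum_k\mathbb E\|J(z_k)(v_k-v^*(z_k))\|^2\le C\Big(1+\mathcal Z+\frac{pK}{nb}\Big).$$

The noise term contains $p$, although $v_k$ has $q$ coordinates. The squared error of $v_k$ itself can be much larger than $\epsilon$. However, the estimation noise is small in each fixed direction, and $J$ reads only $p$ directions. The proof uses the batch size only through $nb\ge\Lambda q$.

### 5.2 Outer Convergence and Resource Complexity

**Theorem 5.3** (Convergence rate). *There are $\alpha$ and $\Lambda$, depending only on $\lambda$ and $L$, such that for every $K\ge1$,*

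$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla\Phi(x_k)\|^2\le\frac CK .$$

**Corollary 5.4** (Resource complexity). *Algorithm 1 attains (2) with $\mathcal O(\mathcal N/n+\epsilon^{-1})$ queries per agent and $\mathcal O(D/\epsilon)$ rounds. If the agents communicate only by mixing with $(W+W^\top)/2$, the same query bound is attained in*

$$\mathcal O\Big(\frac{\log(n(p+q)/\epsilon)}{\epsilon\sqrt{1-\rho}}\Big)$$

*rounds.*

For $n\le p/\epsilon$, the total number of queries is $\mathcal O(\mathcal N)$.

### 5.3 Matching Lower Bounds

Here $c$ and $C$ are absolute constants, and $L$ is at least an absolute constant. Algorithms may be randomized, query anywhere, reuse samples without limit and send messages of any size. An algorithm *succeeds* if its output satisfies $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon$ on every instance with the given parameters. A method satisfying (2) succeeds by returning a random averaged iterate.

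**Theorem 5.5** (Queries). *Let $\tau\ge\epsilon^{1/4}$ and $p\ge C\epsilon^{-2}\log(p+q)$. Every successful algorithm needs a total budget of at least $c\mathcal N$ queries, even with unlimited communication.*

**Theorem 5.6** (Rounds). *Let $V_0$ and $V_1$ be sets of at least $\epsilon n$ agents each, at graph distance $\Delta\ge1$. Suppose each agent makes at most $N\ge1$ queries and $p\ge C\epsilon^{-2}\log(2nN/\epsilon)$. Every successful algorithm needs at least $\Delta/\epsilon$ rounds. In particular, for $\epsilon\le1/n$ it needs $D/\epsilon$ rounds on every connected graph.*

The hard instances also satisfy DZBO's stronger assumptions with absolute constants when $(\sigma,\zeta)=(1,0)$ in Theorem 5.5, and when $|V_0|,|V_1|\ge n/4$ in Theorem 5.6. Thus the query order $p\epsilon^{-2}+q\epsilon^{-3/2}$ and the round order $\epsilon^{-1}$ are optimal in high dimension for DZBO's own problem class.

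## 6 CONCLUSION

Decentralized zeroth-order bilevel optimization is possible with $\mathcal O(\mathcal N)$ queries and $\mathcal O(D/\epsilon)$ rounds at once, and neither bound can be improved in the regimes of Section 5.3. The saving in the model dimension comes from controlling only the part of the auxiliary error that reaches the hypergradient. Appendix C lists what remains open.

## A TECHNICAL LEMMAS AND CONVERGENCE PROOFS

We first record regularity facts and estimator moments. We then prove the two tracking theorems and combine them with outer descent. Write $B:=nb$ and $\varkappa:=\gamma\lambda\le1/2$, and let $\mathbb E_k$ condition on the history before iteration $k$. In A.1–A.4, $C$ does not depend on $\alpha$ or $\Lambda$.

### A.1 Regularity Lemmas

**Lemma A.1** (Regularity).

(a) *The maps $y^*$, $v^*$, $\mathcal T$ and $\nabla\Phi$ are $C$-Lipschitz. Also $\|v^*\|\le L/\lambda$ and $\|\nabla\Phi\|\le C$.*

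(b) *We have $n^{-1}\sum_i\mathbb E\|\nabla_yG_i(z)-\nabla_yG_i(z')\|^2\le2L^2\|z-z'\|^2$. Hence $s$ and $s_0$ are finite and $2L$-Lipschitz.*

(c) *Expectation commutes with the derivatives in $\nabla F_i$, $\nabla_yG_i$, $\nabla^2_{yy}G_i$ and $\nabla^2_{xy}G_i$.*

*Proof.* The Jacobian of $y^*$ is $-H^{-1}J^\top$. The maps $H^{-1}$, $J$ and $\nabla f$ are bounded and Lipschitz, and so are their products. This gives (a).

For (b), integrate the two sample Hessian blocks along the segment from $z'$ to $z$ and apply Cauchy–Schwarz. The claims about $s$ and $s_0$ follow from Minkowski's inequality and Assumption 3.4, since centering does not increase a second moment.

For (c), the relevant difference quotients are locally bounded in $L^2$. They are therefore uniformly integrable, as in Lemma A.1 of Anonymous (2026). □

### A.2 Zeroth-Order Estimators

**Lemma A.2** (Directional second moments). *Let $\mathcal A$ be a random $C^1$ function with $M^2:=\mathbb E\|\nabla\mathcal A(\mu u)\|^2<\infty$. Then*

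$$\mathbb E\,\mathsf D[\mathcal A]=\mathbb E\nabla\mathcal A(\mu u),\qquad \mathbb E\,\mathsf D[\mathcal A]\mathsf D[\mathcal A]^\top\preceq6M^2I .$$

*Proof.* By conditioning we may take $\mathcal A$ deterministic. The function $a(u):=(\mathcal A(\mu u)-\mathcal A(-\mu u))/(2\mu)$ is odd. Its gradient is $\frac12(\nabla\mathcal A(\mu u)+\nabla\mathcal A(-\mu u))$, so $\mathbb E\|\nabla a\|^2\le M^2$. Apply the Gaussian Poincaré inequality to the mean-zero functions $R\tanh(a/R)$ and let $R\to\infty$. This gives $\mathbb Ea^2\le M^2$. Gaussian integration by parts then gives $\mathbb E[au]=\mathbb E\nabla a$, which is the first claim.

Let $e$ be a unit vector and $t=\langle e,u\rangle$. For a compactly supported $C^1$ function $\tilde a$, integration by parts yields

$$\mathbb E[t^2\tilde a^2]=\mathbb E\tilde a^2+2\mathbb E[t\tilde a\,\partial_e\tilde a]\le\mathbb E\tilde a^2+\tfrac12\mathbb E[t^2\tilde a^2]+2\mathbb E(\partial_e\tilde a)^2 .$$

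Apply this to smooth cutoffs of $a$ and use Fatou's lemma. We obtain $\mathbb E[t^2a^2]\le2M^2+4M^2$. □

Define $\tilde s:=(s_0^2+n\|\nabla_yg\|^2)^{1/2}$ in shared mode, and $\tilde s:=s$ otherwise. In shared mode $\beta\sqrt n\le1$. Hence $\beta\tilde s$ is $C$-Lipschitz in both cases.

**Lemma A.3** (Averaged messages). *We can write*

$$\begin{aligned}h_k&=\nabla_xf(z_k)-J(z_k)v_k+\nu^h_k+\eta^h_k,\\ r_k&=\nabla_yf(z_k)-H(z_k)v_k+\nu^r_k+\eta^r_k,\\ d_k&=\nabla_yg(z_k)-(1-\beta)\nabla_yg(z_{k-1})+\nu^d_k+\eta^d_k,\end{aligned}$$

*with the term at $z_{-1}$ omitted. Each $\eta$ has norm at most $C\iota$, and each $\nu$ has conditional mean zero. The conditional covariances of $\nu^h_k$ and $\nu^r_k$ are at most $(C/B)I$. Moreover, $\mathbb E\|\nu_0^d\|^2\le Cq/B$, and for $k\ge1$,*

$$\mathbb E_k\|\nu^d_k\|^2\le\frac{Cq}B\Big(\|z_k-z_{k-1}\|^2+\beta^2\tilde s(z_k)^2+\iota^2\Big). \tag{6}$$

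*Proof.* Let each $\nu$ be the averaged message minus its conditional mean. The gradient of (4) is

$$\nabla F_i(z_k+z')-\int_0^1\begin{pmatrix}\nabla^2_{xy}G_i\\ \nabla^2_{yy}G_i\end{pmatrix}\big(z_k+z'+(0,t\mu v_k)\big)\,v_k\,dt .$$

Since $\|v_k\|\le2L/\lambda$, its second moment averaged over $i$ is at most $C$. By Assumption 3.2, its averaged mean is within $C(\|z'\|+\mu)$ of $(\nabla_xf-Jv_k,\nabla_yf-Hv_k)$ evaluated at $z_k$. Lemma A.2, the independence of the $B$ estimators and $\mu\mathbb E\|u\|\le\iota$ give the claims for $h_k$ and $r_k$. The bias of $d_k$ is bounded in the same way.

By Lemmas A.1(b) and A.2, the average of the first term of (5) has variance at most $Cq\|z_k-z_{k-1}\|^2/B$. The average of the second has variance at most

$$\frac{6q\beta^2}{B}\,\mathbb E_u\,\tilde s(x_k,y_k+\mu u)^2 .$$

With independent directions this is immediate. In shared mode, the average of the agents' estimators is $\mathsf D_b[n^{-1}\sum_i\mathcal G_{i,k}]$. Independence of their samples gives $\mathbb E\|n^{-1}\sum_i\nabla_yG_i\|^2=\tilde s^2/n$, so Lemma A.2 gives the same bound. Lipschitz continuity of $\beta\tilde s$ now yields (6). For $k=0$, use $s(z_0)\le C$. □

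By induction, all iterates have finite second moments. Below we use only the norm bound on the $\eta$ terms. The proofs therefore remain valid if each average is perturbed by a vector of norm at most $\iota$ that depends on the current messages.

### A.3 Proof of Theorem 5.1

*Proof strategy.* We bound the error of $m_k$ by a small multiple of $\mathcal Y+\mathcal Z$ and absorb it using strong convexity.

Let $\delta_k:=m_k-\nabla_yg(z_k)$ and $\mathcal M:=\sum_k\mathbb E\|\delta_k\|^2$. By Lemma A.3,

$$\delta_k=\sum_{j\le k}(1-\beta)^{k-j}(\nu_j^d+\eta_j^d).$$

Martingale differences are orthogonal. Using (6), $qS/B\le1/\Lambda$ and $KS^2\iota^2\le1$, we get

$$\mathcal M\le2S\sum_k\mathbb E\|\nu_k^d\|^2+CKS^2\iota^2\le C+\frac C\Lambda\Big(\mathcal Z+\sum_k\beta^2\,\mathbb E\,\tilde s(z_k)^2\Big). \tag{7}$$

We bound the last sum in two cases.

- If $S<K$, then (3) gives $\beta\tilde s(x,y^*(x))\le K^{-1/2}$. Indeed, $\tilde s(x,y^*(x))$ is at most $\sigma$ in shared mode and at most $\sigma+\zeta$ otherwise. As $\beta\tilde s$ is $C$-Lipschitz, the sum is at most $C(1+\mathcal Y)$.
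- If $S=K$, then $\beta\tilde s(z_k)\le C(1+\|z_k-z_0\|)/K$. Since $\mathbb E\|z_k-z_0\|^2\le K\mathcal Z$, the sum is at most $C(1+\mathcal Z)$.

Thus $\mathcal M\le C+C(\mathcal Y+\mathcal Z)/\Lambda$.

Because $0\preceq I-\gamma H\preceq(1-\varkappa)I$,

$$\|y_{k+1}-y^*(x_{k+1})\|\le(1-\varkappa)\|y_k-y^*(x_k)\|+\gamma\|\delta_k\|+C\|x_{k+1}-x_k\| .$$

Square this, apply Young's inequality and sum to get $\mathcal Y\le C(1+\mathcal M+\mathcal X)$. Also $\|m_k\|\le L\|y_k-y^*(x_k)\|+\|\delta_k\|$, so $\mathcal Z\le\mathcal X+C(\mathcal Y+\mathcal M)$. Combining these bounds,

$$\mathcal Y+\mathcal Z\le C(1+\mathcal X)+\frac C\Lambda(\mathcal Y+\mathcal Z).$$

For $\Lambda_0$ large enough, the last term is absorbed on the left. □

### A.4 Proof of Theorem 5.2

*Proof strategy.* The quantity $\|Je\|$ need not decrease under the auxiliary iteration. We replace it by a seminorm that also counts what $J$ would read at all later steps. This is a weighted observability Gramian, a standard object in linear control. It contracts, has trace $\mathcal O(p)$ and is Lipschitz in the state.

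Let $A(z):=I-\gamma H(z)$, so that $\|A(z)\|\le1-\varkappa$. Define

$$|e|_z^2:=\sum_{t\ge0}(1-\varkappa)^{-t}\|J(z)A(z)^te\|^2=:e^\top P(z)e .$$

Summing geometric series, and shifting the index for the last inequality, gives

$$\|J(z)e\|\le|e|_z\le C\|e\|,\qquad \operatorname{tr}P(z)\le\frac{\|J(z)\|_F^2}{\varkappa}\le Cp,\qquad |A(z)e|_z^2\le(1-\varkappa)|e|_z^2. \tag{8}$$

Telescoping the matrix powers gives

$$\|J(z')A(z')^t-J(z)A(z)^t\|\le C(1+t)(1-\varkappa)^t\|z'-z\|.$$

By Minkowski's inequality,

$$|e|_{z'}\le|e|_z+C\|z'-z\|\,\|e\|. \tag{9}$$

*Rejection probability.* By Lemma A.3,

$$\tilde v_k=A(z_k)v_k+\gamma\nabla_yf(z_k)+\gamma(\nu_k^r+\eta_k^r).$$

The sum of the first two terms has norm at most $(1-\varkappa)2L/\lambda+\gamma L=2L/\lambda-\gamma L$. Rejection in step 4 therefore requires $\|\nu_k^r+\eta_k^r\|>L$. By Markov's inequality, its conditional probability is at most $C(q/B+\iota^2)\le C/\Lambda$. Choose $\Lambda_0$ so that this is at most $\varkappa/4$.

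*Contraction.* Put $e_k:=v_k-v^*(z_k)$, so that $\|e_k\|\le3L/\lambda$. We have

$$\tilde v_k-v^*(z_k)=A(z_k)e_k+\gamma(\nu_k^r+\eta_k^r).$$

The covariance bound gives $\mathbb E_k|\nu_k^r|_{z_k}^2\le(C/B)\operatorname{tr}P(z_k)\le Cp/B$. Using (8), $\mathbb E_k\nu_k^r=0$ and Young's inequality for $\eta_k^r$,

$$\mathbb E_k|\tilde v_k-v^*(z_k)|_{z_k}^2\le(1-\tfrac34\varkappa)|e_k|_{z_k}^2+C(p/B+\iota^2).$$

On rejection the error remains $e_k$, which is determined by the past. Hence

$$\mathbb E_k|v_{k+1}-v^*(z_k)|_{z_k}^2\le(1-\tfrac12\varkappa)|e_k|_{z_k}^2+C(p/B+\iota^2).$$

*Moving the state.* By (9), the bound on $\|e_{k+1}\|$ and the Lipschitz continuity of $v^*$,

$$|e_{k+1}|_{z_{k+1}}\le|v_{k+1}-v^*(z_k)|_{z_k}+C\|z_{k+1}-z_k\|.$$

Young's inequality now gives

$$\mathbb E|e_{k+1}|^2_{z_{k+1}}\le(1-\tfrac14\varkappa)\,\mathbb E|e_k|^2_{z_k}+C\big(\mathbb E\|z_{k+1}-z_k\|^2+p/B+\iota^2\big).$$

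Sum over $k$, and use $|e_0|_{z_0}\le C$, $K\iota^2\le1$ and the first inequality of (8). □

### A.5 Proofs of Theorem 5.3 and Corollary 5.4

*Proof of Theorem 5.3.* Take $\Lambda=\Lambda_0$. Lemma A.3 gives

$$h_k-\nabla\Phi(x_k)=\mathcal T(z_k)-\mathcal T(x_k,y^*(x_k))-J(z_k)e_k+\nu_k^h+\eta_k^h .$$

We have $\mathbb E\|\nu_k^h\|^2\le Cp/B$ and $pK\le B$. Theorems 5.1 and 5.2 therefore imply

$$\sum_k\mathbb E\|h_k-\nabla\Phi(x_k)\|^2\le C_1(1+\mathcal X),$$

where $C_1$ does not depend on $\alpha$. Let $L_\Phi$ be the Lipschitz bound for $\nabla\Phi$ from Lemma A.1, and choose $\alpha:=\min\{1/(2L_\Phi),1/(2\sqrt{C_1})\}$. Smoothness gives

$$\Phi(x_{k+1})\le\Phi(x_k)-\frac\alpha2\|\nabla\Phi(x_k)\|^2+\frac\alpha2\|h_k-\nabla\Phi(x_k)\|^2-\frac{\|x_{k+1}-x_k\|^2}{4\alpha}.$$

Summing and using $C_1\le1/(4\alpha^2)$, we obtain

$$\sum_k\mathbb E\|\nabla\Phi(x_k)\|^2+\frac{\mathcal X}{4\alpha^2}\le\frac{2L}\alpha+C_1 .$$

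This proves the theorem. It also shows that $\mathcal X\le C$, and hence $\mathcal Z\le C$. □

*Proof of Corollary 5.4.* Take $K=\lceil C/\epsilon\rceil$, so that $S=\mathcal O(1+\tau/\sqrt\epsilon)$. Each batch element uses six values in (4) and at most six in (5). An agent therefore makes at most $12bK=\mathcal O(\mathcal N/n+\epsilon^{-1})$ queries. Tree averaging takes at most $2DK$ rounds.

For gossip, each agent first rounds its message to a grid of spacing $\varpi:=\iota/\sqrt{p+2q}$. Consider the *ideal run*, in which these rounded messages are averaged exactly. Theorem 5.3 applies to it, by the remark after Lemma A.3. Let $\mathbf M_k$ be the matrix whose rows are the rounded messages. Lemmas A.1 and A.2, with $\mathbb E\|z_k-z_0\|^2\le K\mathcal Z\le CK$, give $\mathbb E\|\mathbf M_k\|_F^2\le Cn(p+q)K$.

On $\mathbf 1^\perp$, the eigenvalues of $(W+W^\top)/2$ lie in $[-\rho,\rho]$. If $\rho=0$, one round averages exactly. Otherwise apply the normalized Chebyshev polynomial $T_t(\cdot/\rho)/T_t(1/\rho)$ to this matrix, as in Scaman et al. (2017). This takes $t$ rounds and leaves an error of at most

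$$\|\mathbf M_k\|_F/T_t(1/\rho)\le2(1+\sqrt{1-\rho})^{-t}\|\mathbf M_k\|_F .$$

The exact average has entries in $(\varpi/n)\mathbb Z$. Every agent recovers it by rounding whenever the error is below $\varpi/(2n)$. By Markov's inequality, $t=\mathcal O(\log(n(p+q)K)/\sqrt{1-\rho})$ ensures this for all $k$ with probability at least $1-1/K$. On that event the actual and ideal runs agree. Its complement adds at most $C/K$ to (2), because $\|\nabla\Phi\|\le C$. □

## B PROOFS OF THE LOWER BOUNDS

Both proofs use a chain of $T$ hidden directions in which a small mask conceals the next direction. For queries, the mask is removed only near a secret vector. For rounds, it is removed only by certain agents. Constants in this appendix are absolute, and all instances start at $z_0=0$.

### B.1 A Masked Chain

Fix the following $C^\infty$ functions on $\mathbb R$.

- The nondecreasing steps $\mathsf S_{a,b}$ equal $0$ on $(-\infty,a]$ and $1$ on $[b,\infty)$. Put $\Psi:=\mathsf S_{3/4,1}$.
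- The function $\omega$ is nondecreasing with $|\omega|\le2$. It satisfies $\omega(t)=t$ on $[-1,1]$ and $\omega'(t)=0$ for $|t|\ge3$.
- The function $\varphi\ge0$ has $-1\le\varphi'\le0$. It vanishes on $[-1/4,\infty)$ and has slope $-1$ on $(-\infty,-1]$.

For $T\ge2$, $0<\delta\le1/4$, $w\in\mathbb R^T$ and $1\le j<T$, define, with $w_0:=1$,

$$\begin{aligned}\mathcal C(w)&:=\sum_{k=1}^T\big[\varphi(w_k)-\Psi(w_{k-1})(2+\omega(w_k))\big],\\ a_j(w)&:=\mathsf S_{1/2,3/4}(w_j)\;\mathsf S_{0,1}\Big(1-\sum_{k>j}\mathsf S_{1/4,1/2}(w_k)^2\Big),\\ \mathcal K_j(w)&:=a_j(w)\,\Psi(w_j)\,\delta\,\omega(w_{j+1}/\delta),\qquad \mathcal K:=\sum_{j<T}\mathcal K_j .\end{aligned}$$

Let $r_R(X):=R^2\int_0^{\|X\|/R}\omega(t)\,dt$. It equals $\|X\|^2/2$ for $\|X\|\le R$, and $R\le\|\nabla r_R\|\le2R$ elsewhere. By scaling, $\|\nabla^2r_R\|\le C$ and $\|\nabla^3r_R\|\le C/R$.

Choose $T$ disjoint blocks of $d$ coordinates of $X$. Let $u_j$ be supported on block $j$, with independent uniform entries $\pm d^{-1/2}$. With $R=C_0\sqrt T$ for a large constant $C_0$, set

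$$w_j(X):=\langle u_j,\nabla r_R(X)\rangle,\qquad \mathcal P_0(X):=\mathcal C(w(X))+\tfrac12r_R(X).$$

We also regard $a_j$ and $\mathcal K_j$ as functions of $X$. If $X$ is independent of $u_j$, Hoeffding's inequality gives

$$\mathbb P(|w_j(X)|>\delta)\le2\exp\big(-d\delta^2/(8R^2)\big). \tag{10}$$

**Lemma B.1** (Chain geometry).

(a) *We have $\mathcal P_0(0)-\inf\mathcal P_0\le4T$, $\|\nabla\mathcal P_0\|\le C\sqrt T$ and $\|\nabla^2\mathcal P_0\|\le C$. If $w_T(X)<1$, then $\|\nabla\mathcal P_0(X)\|\ge1/2$.*

(b) *At each point at most one $a_j$ is nonzero, and the others vanish together with their derivatives. The first two derivatives of $a_j$ are bounded by $C$. Also $|\mathcal K_j|\le2\delta$, $\|\nabla\mathcal K_j\|\le C$ and $\|\nabla^2\mathcal K_j\|\le C/\delta$.*

(c) *Let $j<T$, suppose $|w_k|\le\delta$ for all $k>j$, and put $\hat w:=(w_1,\dots,w_j,0,\dots,0)$. Then $a_l(w)=a_l(\hat w)$ for all $l$, and $\mathcal K_l(w)=\mathcal K_l(\hat w)$ for $l\ne j$. Moreover,*

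$$\mathcal C(w)+\mathcal K_j(w)=\mathcal C(\hat w),\qquad \mathcal K_j(\hat w)=0,$$

*and $\mathcal K_j(w)\neq0$ implies $a_j(w)=1$.*

*Proof.* (a) We have $\mathcal C\ge-4T$ and $\mathcal C(0)\le0$. The partial derivatives of $\mathcal C$ are bounded, and its Hessian is tridiagonal with bounded entries. The $u_j$ are orthonormal, so the chain rule gives the derivative bounds.

The gradient of $\mathcal C(w(X))$ has norm at most $C\sqrt T$, with $C$ independent of $C_0$. For $\|X\|\ge R$ it follows that $\|\nabla\mathcal P_0\|\ge R/2-C\sqrt T\ge1/2$, once $C_0$ is large. For $\|X\|<R$, let $j$ be the first index with $w_j<1$. Then $\Psi(w_{j-1})=1$, and

$$\langle u_j,\nabla\mathcal P_0\rangle=\partial_j\mathcal C+\tfrac12w_j\le\varphi'(w_j)-\omega'(w_j)+\tfrac12\le-\tfrac12 .$$

(b) If $a_j\ne0$, then $w_j>1/2$, which forces $a_l=0$ for $l<j$. A step is flat wherever it vanishes, so the same holds for each $a_l$. The sum inside $a_j$ has a bounded diagonal Hessian, and its gradient is bounded wherever the sum is at most one. The chain and product rules give the stated bounds.

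(c) All of $\varphi$, $\Psi$, $\mathsf S_{1/4,1/2}$ and $\mathsf S_{1/2,3/4}$ vanish on $[-\delta,\delta]$. This gives the claims for $a_l$ and $\mathcal K_l$, and it gives $\mathcal C(w)-\mathcal C(\hat w)=-\Psi(w_j)w_{j+1}$. It also gives $a_j(w)=\mathsf S_{1/2,3/4}(w_j)$, which equals one whenever $\Psi(w_j)\ne0$. Hence $\mathcal K_j(w)=\Psi(w_j)w_{j+1}$. □

### B.2 The Cost of Removing the Masks

Let $\theta_j$ and $\xi_j^\ell$, for $j<T$ and sample labels $\ell\in\mathbb N$, be independent centered Gaussian vectors in $\mathbb R^m$ with covariance $I/m$. Define

$$\psi(X):=\sum_ja_j(X)\theta_j,\qquad \mathcal P(X,Y):=\mathcal P_0(X)+\mathcal K(X)\,\mathsf S_{1/64,1/16}\big(\|Y-\psi(X)\|^2\big).$$

The mask is absent when $\|Y-\psi\|\le1/8$ and fully present when $\|Y-\psi\|\ge1/4$. If all $\|\theta_j\|\le2$, Lemma B.1 gives

$$\begin{gathered}\|\nabla_X\mathcal P\|\le C\sqrt T,\qquad \|\nabla^2_{XX}\mathcal P\|\le C/\delta,\qquad \|\nabla^2_{XY}\mathcal P\|\le C,\\ \|\nabla_Y\mathcal P\|+\|\nabla^2_{YY}\mathcal P\|\le C\delta.\end{gathered} \tag{11}$$

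Fix $\varsigma>0$. Consider an oracle that answers a query $(X,Y,Y',\ell)$ with

$$\mathcal P(X,Y),\qquad (a_j(X))_{j<T},\qquad \Big\langle Y',\sum_ja_j(X)(\theta_j+\varsigma\xi_j^\ell)\Big\rangle. \tag{12}$$

**Lemma B.2** (Sequential estimation). *Let $M:=\lfloor m\varsigma^2\rfloor\ge1$, $d\ge CT\delta^{-2}\log(TM)$ and $m\ge C\log(TM)$. An algorithm making fewer than $(T-1)M$ queries to (12) outputs $\hat X$ with $w_T(\hat X)<1$ with probability at least $3/4$.*

*Proof.* Treat the output as one more query, and divide the queries into phases $j=1,\dots,T-1$ of length $M$. In a *simulated run*, answer each query of phase $j$ with $w$ truncated after coordinate $j$. Call such a query *good* if $|w_k(X)|\le\delta$ for all $k>j$ and $\|Y-\theta_j\|\ge1/4$.

For a good query, the true and simulated answers agree. Indeed, if $\mathcal K_j\ne0$, then $\psi=\theta_j$ and the mask is fully present, so Lemma B.1(c) applies. It suffices to bound the probability of a bad query in the simulated run.

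Through phase $j$, that run is independent of $u_k$ for $k>j$. Thus (10) controls the first condition.

For the second condition, fix the algorithm's seed and all hidden vectors except $\theta_j$ and $(\xi_j^\ell)_\ell$. Earlier phases do not involve these vectors. The simulated value of $\mathcal P$ in phase $j$ does not involve them either, since $a_j(\hat w)\ne0$ implies $\mathcal K(\hat w)=0$. They are observed only through at most $M$ adaptively chosen linear measurements of the vectors $\theta_j+\varsigma\xi_j^\ell$.

Apply Gram–Schmidt within each label and discard redundant measurements. Each remaining measurement is along a unit vector $\mathbf e$ orthogonal to the earlier ones with the same label. Given $\theta_j$ and the past, its noise is centered Gaussian with variance $\varsigma^2/m$. The posterior of $\theta_j$ is therefore Gaussian, with precision matrix

$$mI+m\varsigma^{-2}\sum\mathbf e\mathbf e^\top .$$

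This matrix has trace at most $2m^2$, and hence determinant at most $(2m)^m$. So the posterior density is at most $(m/\pi)^{m/2}$. A ball of radius $1/4$ has volume at most $(\pi e/(8m))^{m/2}$. The next query therefore has $\|Y-\theta_j\|<1/4$ with probability at most $(e/8)^{m/2}$.

A union bound shows that some query is bad with probability at most

$$TM\big[2T\exp(-d\delta^2/(8R^2))+(e/8)^{m/2}\big]\le1/4. \qquad\square$$

### B.3 Proof of Theorem 5.5

*Proof strategy.* We build two random instances whose function values can each be computed from one answer (12). Each satisfies the assumptions on an event $\mathcal E$ of probability at least $3/4$. On that event, $w_T<1$ implies $\|\nabla\Phi\|\ge2\sqrt\epsilon$. By Lemma B.2 and averaging, an algorithm with fewer than $(T-1)M$ queries has $\|\nabla\Phi(\hat x)\|^2\ge4\epsilon$ with probability at least $1/2$ on some admissible instance. It therefore does not succeed.

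For a small constant $c_1\le1$, let $\mathcal E$ be the event that for all $j$,

$$\big|\|\theta_j\|^2-1\big|\le c_1,\qquad \frac1n\sum_{i=1}^n\|\xi_j^i\|^2\le2,\qquad \|\bar\xi_j\|^2\le\frac2n,$$

where $\bar\xi_j:=n^{-1}\sum_{i=1}^n\xi_j^i$. Chi-square tail bounds give $\mathbb P(\mathcal E)\ge1-CTe^{-cm}$.

Both constructions have $T^2\delta^{-2}\le C\epsilon^{-2}$, $\log(TM)\le C\log(p+q)$ and $m\ge\lfloor p/2\rfloor$. We take $d=\lfloor p/(2T)\rfloor$. The hypothesis on $p$ then implies the conditions of Lemma B.2, as well as $\mathbb P(\mathcal E)\ge3/4$.

**The lower-level term.** Suppose $q\ge p$. Set $m=q$, $X=x/\tau$, $Y=y/\sqrt\epsilon$ and

$$T=1+\Big\lceil\frac1{\tau\sqrt\epsilon}\Big\rceil\le\frac3{\tau\sqrt\epsilon},\qquad \delta=\frac{\sqrt\epsilon}{4\tau},\qquad \varsigma=\frac\tau{32\sqrt\epsilon}.$$

Define

$$F_i:=4\tau\sqrt\epsilon\,\mathcal P(X,Y),\qquad G(x,y;\xi):=\tfrac12\|y\|^2-\sqrt\epsilon\Big\langle y,\sum_ja_j(X)(\theta_j+\varsigma\xi_j)\Big\rangle .$$

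By (1), at least one of the following cases applies.

- *Noise: $\tau\le2\sigma$.* Every agent samples from $G$. There is no heterogeneity, and $s_0\le\sqrt\epsilon\,\varsigma=\tau/32\le\sigma$. The lower solution is $Y=\psi(X)$.
- *Heterogeneity: $\tau\le2\min\{\zeta,\sqrt{n\epsilon}\}$.* Agent $i$ holds the fixed function $G(\cdot;\xi^i)$. There is no noise, and on $\mathcal E$ the heterogeneity is at most $\sqrt2\,\tau/32\le\zeta$. The lower solution has $\|Y-\psi(X)\|\le\varsigma\sqrt{2/n}\le\sqrt2/16<1/8$.

In both cases the mask is absent at the lower solution. Hence $\Phi(x)=4\tau\sqrt\epsilon\,\mathcal P_0(x/\tau)$. Its initial gap is at most $48$, and its gradient has norm at least $2\sqrt\epsilon$ when $w_T<1$.

We check the remaining assumptions on $\mathcal E$. By (11), $\|\nabla f\|\le C(\sqrt{\epsilon T}+\tau\delta)\le C$. The $xx$, $xy$ and $yy$ blocks of $\nabla^2f$ are bounded by $C\sqrt\epsilon/(\tau\delta)$, $C$ and $C\tau\delta/\sqrt\epsilon$, all of which are constants.

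At the lower level, $H=I$ and $\|J\|\le C\sqrt\epsilon/\tau\le C$. The map $J$ has Lipschitz constant $C\sqrt\epsilon/\tau^2\le C$; this step uses $\tau\ge\epsilon^{1/4}$. The averaged second moment of $\nabla^2_{xy}G_i$ is at most $C\epsilon(1+\varsigma^2)/\tau^2\le C$. Finally, all $a_j(0)$ vanish, so $y^*(0)=0$ and $s(0,0)=0$.

The number of queries needed is thus at least $(T-1)M\ge c\,q\tau\epsilon^{-3/2}$.

**The upper-level term.** This is the bound of Xia & Yuan (2026). We derive it from Lemma B.2 to confirm that it holds in our class. Take $G_i=\|y\|^2/2$, and split $x=\sqrt\epsilon\,(X,Y)$ with $m=\lfloor p/2\rfloor$. Set $T=1+\lceil1/\epsilon\rceil$, $\delta=1/4$ and $\varsigma=\epsilon^{-1/2}$. For constants $R_1$, $A_1$ and $A_2$, let $F_i:=A_2\epsilon\,\mathcal Q$, where

$$\mathcal Q:=\mathcal P(X,Y)+A_1\Big[r_{R_1}(Y)-\Big\langle\nabla r_{R_1}(Y),\sum_ja_j(\theta_j+\varsigma\xi_j)\Big\rangle+\frac12\sum_ja_j^2\Big].$$

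On $\mathcal E$, the mean $\bar{\mathcal Q}$ has a bounded Hessian and initial gap at most $CT$. Also $\mathbb E\|\nabla\mathcal Q\|^2\le C(T+\varsigma^2)\le C/\epsilon$. So the instance is admissible.

Suppose $w_T<1$ and $\|\nabla_Y\bar{\mathcal Q}\|\le c_2\le1/4$. We have

$$\nabla_Y\bar{\mathcal Q}=\nabla_Y\mathcal P+A_1\big(\nabla r_{R_1}(Y)-\nabla^2r_{R_1}(Y)\psi\big).$$

Since $\|\nabla_Y\mathcal P\|\le C$ and $\|\psi\|\le2$, large $R_1$ and $A_1$ force first $\|Y\|<R_1$ and then $\|Y-\psi\|<1/8$. There $\mathcal P=\mathcal P_0$ locally, so $A_1\|Y-\psi\|\le c_2$. If all $a_j$ vanish, then $\nabla_X\bar{\mathcal Q}=\nabla\mathcal P_0$. Otherwise, for the unique $j$ with $a_j\neq0$,

$$\|\nabla_X\bar{\mathcal Q}-\nabla\mathcal P_0\|\le CA_1|a_j-\langle Y,\theta_j\rangle|\le C(A_1c_1+2c_2)\le1/4,$$

once $c_1$ and $c_2$ are small. Thus $w_T<1$ always implies $\|\nabla\bar{\mathcal Q}\|\ge c_2$. With $A_2=2/c_2$, we obtain the bound $(T-1)M\ge c\,p\epsilon^{-2}$.

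**Combining the bounds.** If $q<p$, then $\mathcal N\le3p\epsilon^{-2}$ and the second construction suffices. If $q\ge p$, take the larger of the two bounds and note that $q/\epsilon\le q\tau\epsilon^{-3/2}$. □

For $(\sigma,\zeta)=(1,0)$, all agents have the same objectives, so the aggregate bounds are also local bounds. The matrix $J$ and its directional derivatives have rank at most one, so their bounds also hold in Frobenius norm. Since $\|y^*(x)\|\le2\sqrt\epsilon$ and $H=I$, DZBO's moment condition holds even when the agents' upper variables disagree. These instances therefore lie in DZBO's class.

### B.4 Proof of Theorem 5.6

*Proof strategy.* All agents hold the masked chain. The sets $V_0$ and $V_1$ cancel alternate masks, so each new direction requires a crossing between them.

Set $T=2+\lceil1/\epsilon\rceil$, $\delta=1/4$, $d=\lfloor p/T\rfloor$ and $X=x/\sqrt\epsilon$. Write $V_j$ for $V_{j\bmod2}$. Use the noiseless objectives $g_i=\|y\|^2/2$ and

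$$f_i:=4\epsilon\Big[\mathcal P_0+\mathcal K-\sum_{j<T}\mathbf 1\{i\in V_j\}\frac n{|V_j|}\mathcal K_j\Big](X).$$

The average of the $f_i$ is $4\epsilon\mathcal P_0(X)$. By Lemma B.1,

$$\frac1n\sum_i\|\nabla f_i\|^2\le C\epsilon\Big(T+\frac n{|V_0|}+\frac n{|V_1|}\Big)\le C,$$

so the instance is admissible. If $|V_0|,|V_1|\ge n/4$, the gradient and Hessian of every $f_i$ are bounded by absolute constants, as DZBO requires.

Let time $t$ denote the number of completed rounds. Suppose the algorithm stops before time $(T-2)\Delta$. For $1\le j<T$, put

$$t_j(i):=(j-1)\Delta+\min\{\Delta,\operatorname{dist}(i,V_j)\}.$$

These times are nondecreasing in $j$ and differ by at most one between neighbors. Let $j(i,t)$ be the least $j$ with $t<t_j(i)$. It exists because $t<(T-2)\Delta\le t_{T-1}(i)$.

We claim that $i\notin V_{j(i,t)}$. If $i\in V_j$, then $t_j(i)=(j-1)\Delta$. This equals $t_{j-1}(i)$ when $j\ge2$, and equals $0$ when $j=1$. In neither case can $j$ be the least index.

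In a simulated run, answer agent $i$ at time $t$ with $w$ truncated after coordinate $j(i,t)$. By the claim and Lemma B.1(c), this answer is correct whenever $|w_k(X)|\le\delta$ for all $k>j(i,t)$.

In that run, the state of agent $i$ at any time $t<t_j(i)$ does not depend on $u_{j+1}$. This follows by induction on $t$. The agent's own answers use only $u_1,\dots,u_j$, and a message from a neighbor $i'$ was sent at a time at most $t-1<t_j(i')$. In particular, the output does not depend on $u_T$, even if it is computed from all final states.

Apply (10) to each query and each relevant direction, and to the output. With probability at least

$$1-2T(nN+1)\exp\big(-d\delta^2/(8R^2)\big)\ge1/2,$$

the simulated and true runs agree and $w_T(\hat X)\le\delta$. Lemma B.1(a) then gives $\|\nabla\Phi(\hat x)\|^2\ge4\epsilon$. By averaging, the algorithm fails on some instance. Success therefore requires at least $(T-2)\Delta\ge\Delta/\epsilon$ rounds. When $\epsilon\le1/n$, take $V_0$ and $V_1$ to be single agents at distance $D$. □

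## C LIMITATIONS AND FUTURE WORK

**Range of the lower bounds.** The upper bounds hold in all dimensions. The lower bounds need $p$ of order at least $\epsilon^{-2}$, up to a logarithm, and do not settle the fixed-dimension complexity. We do not claim that the $q$-term is tight when $\tau<\epsilon^{1/4}$, and we have not optimized the dependence on $L/\lambda$.

**Oracle and implementation.** Like DZBO, the method needs a strongly convex aggregate lower level and exact evaluations of a reusable sample. Its parameters use upper bounds on $\sigma$ and $\zeta$, although infinity is always a valid choice. It relies on large batches and several rounds of averaging per update, all of which are counted in Corollary 5.4. The results are theoretical, and the method has not been tested experimentally.
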